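\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Fb}{\overline{F}}

\title{Hourly Pricing on an On-Demand Service Platform,\\ One Customer at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I revisit the pricing problem of a worker who receives job requests as a Poisson stream and loses those that arrive while she is busy. Kamble (2018) showed that one hourly price for all job types is optimal when hourly valuations have a common distribution, independent of job duration, and an optimum exists. I give a short proof that needs no closed form for the earning rate and no inequality between ratios. It examines a single customer, whose job duration only multiplies the worker's expected gain and so cannot affect which of two prices is better. The same proof covers exponentially discounted earnings. I then let valuations differ across types and show, without derivatives, that Kamble's iterative procedure converges geometrically to the optimal earning rate. For this it suffices that the valuation distributions are continuous with bounded support; his regularity assumption is not needed.
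\end{abstract}

\noindent\emph{Key words:} On-Demand Services, Hourly Pricing, Loss Systems

\section{Introduction}
A freelancer on an online labor platform usually posts a price per hour, and a client who finds her occupied goes elsewhere. Long jobs keep her in work, but they also make her miss more requests. Should her hourly price depend on the kind of job? The main theorem of \citet{kamble} says that it need not, as long as arrivals are Poisson and hourly valuations are drawn from one distribution, independently of the job.

The existing proof first computes the long-run earning rate as a function of all the prices, arrival rates and mean durations. It then rewrites this expression as a ratio of two weighted averages, and bounds it by the largest of the individual ratios. This paper gives a proof that skips these steps. An example conveys the idea.

\medskip
\noindent\emph{\textbf{Example.} Hourly valuations are uniform on $[0,1]$ and service is costless. A worker charges $0.7$ for short jobs and $0.5$ for long ones, and finds that she averages $0.25$ per hour, idle time included. Measured against this average, an hour of work quoted at $0.7$ gains her $(0.7-0.25)\times0.3=0.135$ in expectation, and an hour quoted at $0.5$ gains her $(0.5-0.25)\times0.5=0.125$. For a ten-hour job both numbers are multiplied by ten. So $0.7$ is the better quote for every job, and she should drop the discount.}
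\medskip

The \emph{first} contribution of this paper is to turn this comparison into a complete proof of Kamble's theorem (Theorem~\ref{thm:main}). Under his assumptions, any price vector is matched or beaten by charging one of its own entries to everybody. The only limit theorem used is the strong law of large numbers, and no arrival rate or mean duration enters a calculation.

The \emph{second} contribution is to obtain the result for exponentially discounted earnings from the same proof, by measuring time in discounted hours. This replaces the absorbing process, the system of first-step equations and the lemma on truncated exponentials in the original treatment.

The \emph{third} contribution concerns types with different valuation distributions. Kamble proves that a natural iteration finds the optimal earning rate under strict regularity, by studying the one-sided derivatives of the iteration map. I derive this from one inequality, which also gives a geometric rate of convergence. It requires only continuous distributions with bounded support (Theorem~\ref{thm:iter}).

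The rest of this section reviews earlier work. Section~\ref{sec:homo} proves the single-price theorem, with and without discounting. Section~\ref{sec:related} explains why the argument stops at some neighboring models. Section~\ref{sec:hetero} treats the iteration, and Section~\ref{sec:disc} concludes.

\subsection{Related work}
The model, the single-price theorem and the iteration are all due to \citet{kamble}. He notes that the theorem is elementary, and the inequality between ratios in his proof has a well-known one-line derivation. His Section~4 suggests a second route: subtract the optimal earning rate from each price, after which the problem separates across types. These are the shortest arguments I know of, and both start from the closed form for the earning rate. I make the same subtraction at the level of one customer, before anything has been computed, and this is what makes the closed form unnecessary.

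Charging time at a benchmark rate is a classical device, and I claim no credit for it. \citet{lippman} show that a server facing Poisson offers should accept those whose expected reward per unit of expected service time exceeds the optimal average return. \citet{johansen} expresses the optimal prices of a job shop through opportunity costs, treating the discounted and undiscounted cases together. In fractional programming the device underlies the method of \citet{dinkelbach}, of which Kamble's iteration is an instance. Inequality~\eqref{eq:gap} below is the standard estimate for that method, specialized to this model; see \citet{schaible} for its convergence analysis.

The closest model is that of \citet{kash}, who price jobs on a server in discrete time. There a single price can be suboptimal, but some entry of any price vector earns at least half as much when used alone. They derive their revenue formula by setting the expected gain over the average revenue to zero, which is the discrete-time analogue of taking $r=\cR(\bp)$ in Lemma~\ref{lem:round}. They then work with the formula, whereas I work with the gain itself.

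\section{Homogeneous customers}\label{sec:homo}
One worker serves customers of types $1,\dots,K$, who arrive in independent Poisson streams with rates $\lambda_k>0$. A job of type $k$ has a random duration with mean $1/\mu_k\in(0,\infty)$. Each customer has an hourly valuation $v$ with distribution $F$, independent of her type and job duration, and different customers are independent. Write $\Fb(q)=\mathrm{P}(v\ge q)$.\footnote{If indifferent customers decline, replace $v\ge q$ by $v>q$ throughout. The proof of Theorem~\ref{thm:main} is unchanged. The two conventions agree when $F$ is continuous.}

A strategy is a vector $\bp$ of hourly prices $p_k\ge0$. A customer of type $k$ is served if she finds the worker idle and $v\ge p_k$, and is lost otherwise. During her job the worker earns at rate $p_k-c$, where $c\ge0$ is the hourly cost. The worker starts idle. Let $\cR(\bp)$ be her long-run average earning per hour, and let $q\one$ be the strategy that charges $q$ to all types.

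Divide time into \emph{rounds}. In a round the worker waits a time $\tau$ for the next customer, who has some type $\kappa$, job duration $X$ and valuation $v$. She does the job if the customer agrees to the price, and the round then ends. With $A$ the indicator of $v\ge p_\kappa$, the length and the earning of the round are
\[
S=\tau+AX,\qquad W=(p_\kappa-c)AX .
\]
Since Poisson arrivals are memoryless, the rounds are i.i.d., and the law of $(\tau,\kappa,X,v)$ does not depend on the prices. For a benchmark rate $r\in\mathbb{R}$, define the expected \emph{gain} per hour of work quoted at price $q$ by
\[
g_r(q)=(q-c-r)\Fb(q).
\]

\begin{lemma}\label{lem:round}
Let $L(\bp)=\E[S]>0$. For every strategy $\bp$ and every real $r$,
\begin{equation}\label{eq:round}
L(\bp)\,\bigl(\cR(\bp)-r\bigr)=\E\bigl[X\,g_r(p_\kappa)\bigr]-r\,\E[\tau].
\end{equation}
\end{lemma}
\begin{proof}
By the strong law of large numbers, the average earning up to the end $T_n$ of round $n$ tends almost surely to $\E[W]/\E[S]$. The limit is the same between these times, because the earning rate is bounded and $T_{n+1}/T_n\to1$. So the left side of \eqref{eq:round} equals
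\[
\E[W-rS]=\E\bigl[X(p_\kappa-c-r)A\bigr]-r\,\E[\tau].
\]
Averaging over $v$ replaces $A$ by $\Fb(p_\kappa)$.
\end{proof}

The main result follows at once.

\begin{theorem}\label{thm:main}
For every strategy $\bp$ there is a price $q\in\{p_1,\dots,p_K\}$ with $\cR(q\one)\ge\cR(\bp)$. Hence any best single price is optimal among all strategies, and if an optimal strategy exists, then some optimal strategy charges all types the same hourly price.
\end{theorem}
\begin{proof}
Take $r=\cR(\bp)$, so that both sides of \eqref{eq:round} are zero. Let $q$ be an entry of $\bp$ with the largest gain $g_r$. Since $X\ge0$, replacing every price by $q$ cannot lower the right side of \eqref{eq:round}. So the left side is nonnegative at $q\one$, that is, $\cR(q\one)\ge r$.
\end{proof}

\begin{remark}\label{rem:exist}
Kamble's statement takes the existence of an optimum for granted. An optimum does exist if $q\Fb(q)\to0$ as $q\to\infty$, for instance if $v$ has a finite mean. Indeed, \eqref{eq:round} with $r=0$ gives
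\[
\cR(q\one)=(q-c)\,\frac{\rho\Fb(q)}{1+\rho\Fb(q)},\qquad\text{where }\rho=\frac{\E[X]}{\E[\tau]} .
\]
This is at most zero for $q<c$. On $[c,\infty)$ it is nonnegative, tends to zero, and is upper semicontinuous because $\mathrm{P}(v\ge q)$ is. So it attains its maximum. Some condition is necessary: if $\Fb(q)=q^{-1/2}$ for $q\ge1$, then $\cR(q\one)$ is unbounded.
\end{remark}

\subsection{Discounted earnings}
Now let earnings at time $t$ be weighted by $e^{-\gamma t}$, with $\gamma>0$. Let $V(\bp)$ be the expected total discounted earning, which is finite because the earning rate is bounded.

\begin{corollary}\label{cor:disc}
Theorem~\ref{thm:main} holds with $V$ in place of $\cR$.
\end{corollary}
\begin{proof}
Measure the wait and the job of the first round in discounted hours:
\[
\hat\tau=\int_0^{\tau}e^{-\gamma t}\,dt,\qquad \hat X=\int_\tau^{\tau+X}e^{-\gamma t}\,dt .
\]
Put $\hat S=\hat\tau+A\hat X$ and $\hat W=(p_\kappa-c)A\hat X$, and note that $1-e^{-\gamma S}=\gamma\hat S$. The process restarts after one round, so $V=\E[\hat W]+\E[e^{-\gamma S}]\,V$, which says that $\gamma V=\E[\hat W]/\E[\hat S]$. Subtracting $r$ and averaging over $v$ gives \eqref{eq:round} for $\gamma V$, with $\hat\tau,\hat X,\hat S$ in place of $\tau,X,S$. The proof of Theorem~\ref{thm:main} now applies word for word.
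\end{proof}

Remark~\ref{rem:exist} also carries over, with $\gamma V$ in place of $\cR$ and $\hat\rho=\E[\hat X]/\E[\hat\tau]$ in place of $\rho$. Thus discounting affects the best price only through this one number.

\section{Related settings}\label{sec:related}
The proof uses two features of the model: rounds are i.i.d., and an accepted job lengthens its round by exactly the time that is paid for. Each of two neighboring models lacks one of them.

In the discrete-time model of \citet{kash}, a declined job uses up one slot and an accepted job of length $X\ge1$ uses $X$ slots. Acceptance therefore adds only $X-1$ slots to the round. With $c=0$, the expected gain from quoting $q$ becomes
\[
X\Bigl(q-r\,\frac{X-1}{X}\Bigr)\Fb(q).
\]
The duration is no longer just a multiplier, which explains why different lengths can call for different prices there.

If customers can queue, the end of a job need not leave the system empty, so the rounds above are no longer i.i.d. \citet[Section~3.1]{kamble} gives a numerical example with one waiting place in which a single price is suboptimal.

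\section{Heterogeneous customers}\label{sec:hetero}
Return to long-run average earnings, and let type $k$ have its own valuation distribution $F_k$. Assume that $F_k$ is continuous and supported on $[0,\bar v_k]$, and restrict $p_k$ to this interval. Put $g_{k,r}(q)=(q-c-r)\Fb_k(q)$. Let $\lambda=\sum_k\lambda_k$ and $\rho_k=\lambda_k/\mu_k$, so that $\rho=\E[X]/\E[\tau]=\sum_k\rho_k$.

Lemma~\ref{lem:round} holds with $g_{\kappa,r}$ in place of $g_r$, by the same proof. Multiplied by $\lambda=1/\E[\tau]$, it reads
\begin{equation}\label{eq:het}
D(\bp)\bigl(\cR(\bp)-r\bigr)=\sum_k\rho_k\,g_{k,r}(p_k)-r,
\end{equation}
where $D(\bp)=1+\sum_k\rho_k\Fb_k(p_k)$ lies in $[1,1+\rho]$. In particular $\cR$ is continuous, so it attains its maximum $\cR^*$ at some $\bp^*$.

For real $r$, let $p_k(r)$ be any maximizer of $g_{k,r}$ on $[0,\bar v_k]$, and let $M(r)=\cR(\bp(r))$. Kamble's procedure starts from a guess $r_0$ and sets $r_{t+1}=M(r_t)$.

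\begin{theorem}\label{thm:iter}
Suppose that each $F_k$ is continuous and supported on $[0,\bar v_k]$. Then for every $r_0$ and all $t\ge1$,
\[
0\le\cR^*-r_t\le\Bigl(\frac{\rho}{1+\rho}\Bigr)^{t-1}(\cR^*-r_1).
\]
Moreover, $\cR^*$ is the unique fixed point of $M$, it maximizes $M$, and $\bp(\cR^*)$ is an optimal strategy.
\end{theorem}
\begin{proof}
Every value of $M$ is the earning rate of some strategy, so $M\le\cR^*$. The vector $\bp(r)$ maximizes the right side of \eqref{eq:het}, and hence the left side. For $r\le\cR^*$, comparing it with $\bp^*$ gives
\[
D(\bp(r))\bigl(M(r)-r\bigr)\ge D(\bp^*)\,(\cR^*-r)\ge0 .
\]
Since $1\le D\le1+\rho$, we get $M(r)-r\ge(\cR^*-r)/(1+\rho)$, and so
\begin{equation}\label{eq:gap}
0\le\cR^*-M(r)\le\frac{\rho}{1+\rho}\,(\cR^*-r)\qquad\text{for all }r\le\cR^*.
\end{equation}
As $r_1\le\cR^*$, the stated bound follows by induction. Taking $r=\cR^*$ in \eqref{eq:gap} gives $M(\cR^*)=\cR^*$, so $\cR^*$ maximizes $M$ and $\bp(\cR^*)$ is optimal. Any fixed point generates a constant sequence, which converges to $\cR^*$, and hence equals $\cR^*$.
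\end{proof}

\begin{remark}
Strict regularity is useful only for making the prices unique. It says that $F_k$ has a positive density $f_k$ for which $\varphi_k(q)=q-\Fb_k(q)/f_k(q)$ is strictly increasing. Then $g_{k,r}'=f_k\cdot(c+r-\varphi_k)$, so $g_{k,r}$ strictly rises and then strictly falls (either part may be empty), and has one maximizer. At $r=\cR^*$ the right side of \eqref{eq:het} has maximum zero, and every optimal strategy attains it. So $\bp(\cR^*)$ is the only optimal strategy. Finally, every limit point of $p_k(r_t)$ maximizes $g_{k,\cR^*}$ by continuity, so $\bp(r_t)\to\bp(\cR^*)$. Together with Theorem~\ref{thm:iter}, this recovers all of Kamble's Lemma~2 and Theorem~2.
\end{remark}

\section{Discussion}\label{sec:disc}
\textbf{What is simplified.} The undiscounted single-price theorem was never difficult. The saving there is that both the computation of the earning rate and the inequality between ratios disappear, and one use of $X\ge0$ remains. The savings are larger for discounting and for the iteration. Each had a separate argument of its own, and each now takes a few lines from identity~\eqref{eq:round}.

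\medskip
\noindent\textbf{Extensions.} The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:disc} need only that the quoted price takes finitely many values and is chosen, together with $\tau$ and $X$, independently of $v$. They therefore also apply to a fixed finite menu that depends on the actual duration of the job, or on how long the worker has waited in the current round. Such a menu does no better than its best entry. I have not considered Kamble's results on competition between workers.

\end{document}
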